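# MANN ITERATIONS AND MINIMAL DISPLACEMENT IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We characterize the Mann matrices whose residuals converge to the minimal displacement for every nonexpansive self-mapping of a convex subset of a normed space. The criterion comes from an error bound that is attained for every matrix. We make it explicit for single-crossing matrices and for all shift-invariant matrices.

## 1. Mann iterations.

Let $X$ be a real normed space, $C\subset X$ a nonempty convex set, and $p:C\to C$ a nonexpansive mapping with minimal displacement $r_C(p):=\inf\{\|z-p(z)\|:z\in C\}$. Borwein, Reich and Shafrir [2, Theorem 3], building on [10] and [8], studied the iteration

$$x_{n+1}=(1-t_n)x_n+t_np(x_n),\qquad t_n\in[0,1]. \tag{1}$$

For $X$ complete and $C$ closed, they proved that

$$\|x_n-p(x_n)\|\longrightarrow r_C(p) \tag{2}$$

whenever $\sum t_n=\infty$ and $\limsup t_n<1$.

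Iteration (1) is one case of the process introduced by Mann [16]. A *Mann matrix* $A$ has rows $a_n=(a_{ni})$, $n\ge0$, where $a_n$ is a probability vector carried by $\{-1,0,\dots,n-1\}$. Starting from $x_0\in C$, it generates

$$x_n=\sum_{i=-1}^{n-1}a_{ni}y_i,\qquad y_{-1}:=x_0,\quad y_i:=p(x_i)\ \ (i\ge0). \tag{3}$$

We call $A$ *admissible* if (2) holds for all $X$, $C$, $p$ and $x_0$.

Our purpose is to replace the sufficient condition of [2] by a necessary and sufficient condition on an arbitrary Mann matrix. Theorem 3 gives the exact worst-case residual, and Corollary 4 deduces that admissibility amounts to the convergence to zero of one recursively defined sequence. Theorem 5 turns this into an explicit test for every shift-invariant matrix. Theorem 6 does so for single-crossing matrices, which include those of (1).

The answers differ from those for bounded $C$. For instance, the process $x_n=(y_{n-1}+y_{n-3}+y_{n-6})/3$ satisfies (2) whenever $r_C(p)=0$, but is not admissible. It becomes admissible when each delay is increased by one.

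Quantitative forms of the theorem in [2], still for iteration (1), appear in [12] and [13]. Rates in the absence of fixed points were obtained for Hilbert spaces in [18] and for Bellman operators in [14]. For one Halpern iteration in normed spaces, [20, Lemma G.1] gives a bound with limit $\frac43\|z-p(z)\|$.

The closest work concerns bounded $C$. There, following [1] and [5], sharp bounds for (1) and (3) were derived from nested transport problems in [4], [3] and [6]. We take from those papers both the recursion and the idea of an extremal mapping in $\ell_\infty$; the case $r=0$ of Theorem 3 is essentially theirs. What we add is the treatment of positive displacement, which leads to an unbounded and asymmetric cost.

Put $I:=\{-1,0,1,\dots\}$ and

$$S_{-1}:=-1,\qquad S_n:=1+\sum_i a_{ni}S_i\quad(n\ge0). \tag{4}$$

Thus $S_n\ge0$ for $n\ge0$, and $S_n=t_0+\dots+t_{n-1}$ for iteration (1). Let $\Pi(u,v)$ denote the set of couplings of probability vectors $u$ and $v$. Given $D,r\ge0$, define $c$ on $I\times I$ by $c(-1,-1):=0$ and, for $m,n\ge0$,

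$$\begin{gathered}c(-1,n):=D,\qquad c(m,-1):=D+r(S_m+1),\\ c(m,n):=\min_{\pi\in\Pi(a_m,a_n)}\sum_{i,j}\pi_{ij}c(i,j).\end{gathered} \tag{5}$$

Finally, set

$$d(i,j):=r(S_j-S_i)+2c(i,j),\qquad \rho_n(D,r):=\sum_i a_{ni}c(i,n),\qquad \rho_n:=\rho_n(1,1).$$

From (4) we obtain, for $m,n\geq0$,

$$d(m,n)=\min_{\pi\in\Pi(a_m,a_n)}\sum_{i,j}\pi_{ij}d(i,j),\qquad \sum_i a_{ni}d(i,n)=r+2\rho_n(D,r). \tag{6}$$

We shall need Kantorovich duality [19] and McShane's extension theorem [17].

LEMMA 1. *(a) If $e$ is a pseudometric on a finite set and $u,v$ are probability vectors on that set, then*

$$\min_{\pi\in\Pi(u,v)}\sum_{i,j}\pi_{ij}e(i,j)=\max\Big\{\sum_i(v_i-u_i)\varphi(i):\varphi\text{ is 1-Lipschitz for }e\Big\}.$$

*In particular, this quantity is a pseudometric in $(u,v)$.*

*(b) A real 1-Lipschitz function on a nonempty subset of a pseudometric space has a 1-Lipschitz extension to the whole space. Working coordinatewise, the same holds for mappings into $\ell_\infty$.* ■

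PROPOSITION 2. *For $i,j\in I$ and $m,n\ge0$:*

*(a) $c(i,j)\ge r(S_i-S_j)^+$, and if $D>0$ then $c(i,j)=0$ implies $S_i=S_j$;*

*(b) $d(m,n)\le2D+r(S_m+S_n)$;*

*(c) $d$ is a pseudometric on $I$; in particular, $c(i,i)=0$.*

PROOF. We have $d(-1,n)=d(n,-1)=2D+r(S_n+1)$. By (6) and induction, $d$ is symmetric, so $c(i,j)-c(j,i)=r(S_i-S_j)$. Since $c\ge0$, the inequality in (a) follows.

The implication in (a) is clear when an index is $-1$. If $c(m,n)=0$, an optimal coupling is carried by pairs with $c(i,j)=0$. Induction and (4) then give $S_m=S_n$.

For (b), note that $d(i,j)\le2D+r(S_i+S_j+2)$ whenever an index is $-1$, and also whenever (b) holds for $(i,j)$. Inserting this in (6) proves (b) by induction.

For (c), suppose that $d$ is a pseudometric on $\{-1,\dots,N-1\}$. By (6) and Lemma 1(a), it is one on $\{0,\dots,N\}$. The triangle inequalities involving $-1$ follow from (b) and from

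$$d(-1,n)-d(-1,m)=r(S_n-S_m)\le d(m,n).\quad ■$$

## 2. The main results.

Neither completeness of $X$ nor closedness of $C$ is needed below.

THEOREM 3. *Let $A$ be any Mann matrix and let $D,r\ge0$.*

*(a) If some $z\in C$ satisfies $\|x_0-z\|\le D$ and $\|z-p(z)\|\le r$, then the iterates (3) satisfy*

$$\|x_n-p(x_n)\|\le r+2\rho_n(D,r)\qquad(n\ge0). \tag{7}$$

*(b) There are a nonexpansive $p:\ell_\infty\to\ell_\infty$ and points $x_0,z$, with $\|x_0-z\|=D$ and $\|z-p(z)\|=r_{\ell_\infty}(p)=r$, for which equality holds in (7) for every $n$.*

PROOF. (a) Since $\|y_n-z\|\le\|x_n-z\|+r$, induction gives

$$\|x_n-z\|\le D+rS_n,\qquad \|y_i-z\|\le D+r(S_i+1).$$

Hence $\|y_{-1}-y_n\|\le d(-1,n)$. For each $\pi\in\Pi(a_m,a_n)$,

$$\|y_m-y_n\|\le\|x_m-x_n\|\le\sum_{i,j}\pi_{ij}\|y_i-y_j\|.$$

A second induction therefore gives $\|y_i-y_j\|\le d(i,j)$ on $I\times I$. Thus $\|x_n-y_n\|\le\sum_i a_{ni}d(i,n)$, and (6) yields (7).

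(b) By Proposition 2(c) and Lemma 1, for each $m,n\ge0$ there is a 1-Lipschitz function $\varphi$ on $(I,d)$ with

$$\sum_i(a_{ni}-a_{mi})\varphi(i)=d(m,n).$$

Let $\Phi$ be the countably infinite indexed family consisting of one such function for each pair, together with the functions $d(\cdot,n)$, $n\geq 0$. Subtract a constant from each member so that it vanishes at $-1$. In $\ell_\infty(\Phi)$ put

$$\eta_i:=(\varphi(i))_{\varphi\in\Phi},\qquad \xi_n:=\sum_i a_{ni}\eta_i.$$

Then $\xi_0=\eta_{-1}=0$ and

$$\|\eta_m-\eta_n\|\le d(m,n)\le\|\xi_m-\xi_n\|,\qquad \|\xi_n-\eta_n\|\ge\sum_i a_{ni}d(i,n). \tag{8}$$

Set $R_{-1}:=D+r$ and $R_n:=D+rS_n$. Proposition 2(b) and the value of $d(-1,n)$ show that $d(i,j)\le R_i+R_j$ on $I\times I$. The vector $w$ with coordinates $\inf_{i\in I}(\varphi(i)+R_i)$ therefore satisfies $\|w-\eta_i\|\le R_i$ for all $i$. In particular $\|w\|\le D+r$, so some $v$ on the segment $[0,w]$ has $\|v\|\le D$ and $\|v-w\|\le r$.

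Give $X:=\ell_\infty(\Phi)\times\mathbb R$ the maximum norm, so that it is isometric to $\ell_\infty$. Put

$$x_n:=(\xi_n,rS_n),\qquad z:=(v,-D).$$

By (8) and the inequalities $\|w-\eta_n\|\le D+rS_n\le\|z-x_n\|$, the assignment $x_n\mapsto\eta_n$, $z\mapsto w$ is well defined and nonexpansive. Extend it to a nonexpansive $Q:X\to\ell_\infty(\Phi)$, and define

$$p(u,t):=(Q(u,t),\,t+r).$$

This mapping is nonexpansive. It moves every point by at least $r$, and it moves $z$ by exactly $r$. Also $\|x_0-z\|=D$. Since $p(x_n)=(\eta_n,r(S_n+1))$, equation (4) shows that $\{x_n\}$ satisfies (3). Now (6) and (8) give the reverse of (7). ■

COROLLARY 4. *A Mann matrix is admissible if and only if $\rho_n\to0$. For every matrix and every $z\in C$,*

$$r_C(p)\le\|x_n-p(x_n)\|\le\|z-p(z)\|+2\rho_n\max\{\|x_0-z\|,\|z-p(z)\|\}.$$

PROOF. By induction in (5), the function $c$ for $(D,r)$ is at most $\max\{D,r\}$ times the one for $(1,1)$. The estimate therefore follows from (7). If $\rho_n\to0$, take the upper limit in $n$ and then the infimum over $z$ to obtain (2). The converse is Theorem 3(b) with $D=r=1$. ■

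We next decide which shift-invariant processes pass this test. Let $\nu=(\nu_k)_{k\ge1}$ be any probability distribution, and consider

$$x_n=\sum_{k\ge1}\nu_ky_{n-k},\qquad y_i:=x_0\text{ for }i<0. \tag{9}$$

The choice $\nu_k=t(1-t)^{k-1}$ gives (1) with constant step $t>0$. Let $F$ be the support of $\nu$ and let $M:=\sum k\nu_k\le\infty$. Let $\Gamma$ be the additive semigroup generated by the differences $k-k'$ with $k,k'\in F$ and $k\ge k'$. Note that $0\in\Gamma$.

THEOREM 5. *The process (9) is admissible if and only if $M=\infty$ or $\min F\in\Gamma$.*

PROOF. If $h=\gcd F$, then $x_n=x_{h\lfloor n/h\rfloor}$, and $\{x_{hn}\}$ is the process with weights $\nu_{hk}$. We may thus assume that $h=1$.

Take $D=r=1$, and read every negative index of $c$ or $S$ as $-1$. For $i,j\ge0$,

$$c(i,j)=\min \mathbb E\,c(i-K,j-K'), \tag{10}$$

where the minimum is over pairs of random variables $K,K'$, each with law $\nu$. Indeed, such a pair induces a coupling of $a_i$ and $a_j$. Conversely, any coupling of these rows lifts to such a pair, by sampling $K$ and $K'$ conditionally on their images.

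By (4), the increments $u_n:=S_n-S_{n-1}$ satisfy $u_0=1$ and $u_n=\sum_{k=1}^n\nu_ku_{n-k}$ for $n\geq1$. They are therefore nonnegative. Since $\gcd F=1$, the renewal theorem [7] gives $u_n\to1/M$, where $1/\infty=0$.

*Sufficiency.* For $g\ge0$ and $n\in\mathbb Z$, put $\gamma_g(n):=c(n,n+g)$ and $\bar\gamma_g:=\limsup_n\gamma_g(n)$. We claim that

$$\gamma_g(n)\le\min\{1,\,S_{n+g}-S_n\}. \tag{11}$$

For $n<0$ this follows from (5). For $n\ge0$ it follows by induction, using (4) and taking $K=K'$ in (10). Since $\rho_n=\sum_k\nu_k\gamma_k(n-k)$, dominated convergence reduces our task to proving that $\bar\gamma_k=0$ for $k\in F$. If $M=\infty$, this follows from (11) and $u_n\to0$.

Now let $k_1>k_2$ belong to $F$, and put $e:=k_1-k_2$ and $\lambda:=\min\{\nu_{k_1},\nu_{k_2}\}$. In (10), give mass $\lambda$ to each of $(k_1,k_2)$ and $(k_2,k_1)$, and put the remaining mass on the diagonal. This is a coupling of Mineka type; see [15]. Taking upper limits, as (11) permits, we find

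$$\bar\gamma_g\le(1-2\lambda)\bar\gamma_g+\lambda\bar\gamma_{g+e}+\lambda\bar\gamma_{g-e}\qquad(g\ge e).$$

For each $g\ge0$, the sequence $(\bar\gamma_{g+le})_{l\ge0}$ is thus convex and bounded, hence nonincreasing. As $\bar\gamma_0=0$, it follows that $\bar\gamma$ vanishes on $\Gamma$. If $\min F\in\Gamma$, then $F\subset\Gamma$, and sufficiency is proved.

*Necessity.* Suppose that $M<\infty$ and $k_0:=\min F\notin\Gamma$. Choose $N\ge1$ with $u_n\ge1/(2M)$ for $n\ge N$. The tails $\tau(l):=\sum_{k>l}\nu_k$ are summable, so there is $L\ge N$ with

$$\varepsilon:=\sum_{l>L}\tau(l-N)<2^{-k_0}.$$

Write $\varepsilon_j:=\sum_{L<l\le j}\tau(l-N)$.

If $N\le j\le L$ and $i<j$, then $S_i<S_j$, so $c(i,j)>0$ by Proposition 2(a). Choose $0<\kappa\le1/(4M)$ smaller than these finitely many values. We prove by induction on $j$ that

$$c(j-g,j)\ge\kappa(2^{-g}-\varepsilon_j)\qquad(j\ge N,\ g\ge1,\ g\notin\Gamma). \tag{12}$$

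This holds for $j\le L$ by the choice of $\kappa$. It also holds for $g>j$, when the left side is $1$.

So let $j>L$ and $g\le j$, and take $K,K'$ optimal in (10) for $(j-g,j)$. Put

$$T:=j-N,\qquad \zeta:=\min\{K',T+1\}-\min\{K,T+1\}.$$

Then $\mathbb E\zeta=0$. We assert that, almost surely,

$$c(j-g-K,\,j-K')\ge\kappa\big[(1+\zeta)2^{-g}-\varepsilon_{j-1}-\mathbf 1_{\{K'>T\}}\big]. \tag{13}$$

There are three cases.

(i) Suppose that $\zeta<0$, or that $\zeta\le g$ and $K'>T$. The right side of (13) is then nonpositive, since $(1+g)2^{-g}\le1$.

(ii) Suppose that $0\le\zeta\le g$ and $K'\le T$. Then $\zeta=K'-K\in\Gamma$. Hence $g-\zeta\notin\Gamma$, and in particular $g-\zeta\ge1$. Since $N\le j-K'<j$, the induction hypothesis bounds the left side below by $\kappa(2^{\zeta-g}-\varepsilon_{j-1})$. Now use $2^\zeta\ge1+\zeta$.

(iii) Suppose that $\zeta>g$. Then $K\le T$. The integer $l:=j-\min\{K',T+1\}$ satisfies

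$$l\ge N-1,\qquad l\ge j-K',\qquad j-g-K=l+\zeta-g.$$

By Proposition 2(a), the left side of (13) is at least

$$S_{l+\zeta-g}-S_l\ge\frac{\zeta-g}{2M}\ge2\kappa(\zeta-g)\ge\kappa(1+\zeta)2^{-g}.$$

This proves (13). Its expectation is (12), because $\mathbb P(K'>T)=\varepsilon_j-\varepsilon_{j-1}$. Consequently

$$\rho_n\ge\nu_{k_0}c(n-k_0,n)\ge\nu_{k_0}\kappa(2^{-k_0}-\varepsilon)>0\qquad(n\ge N),$$

and Corollary 4 shows that the process is not admissible. ■

For another class of matrices, admissibility can be read off from the linear case. Let $\delta_k$ denote the unit mass at $k$, and define probability distributions on $\mathbb Z$ by

$$\mu_{-1}:=\delta_{-1},\qquad \mu_n(k):=\sum_i a_{ni}\mu_i(k-1).$$

When $p$ is linear, (3) becomes $x_n=\sum_k\mu_n(k)p^kx_0$. Put

$$q_n:=\max_k\mu_n(k),\qquad \omega_n:=\sum_k\mu_n(k)\big(\mu_n(k)+\mu_n(k+1)\big)\le2q_n.$$

We say that $A$ is *single-crossing* if, for $m<n$, every index with $a_{mi}>a_{ni}$ precedes every index with $a_{mi}<a_{ni}$. Each of the following conditions implies this:

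$$a_{n+1,i}\le a_{ni}\qquad(i<n), \tag{14}$$

$$a_{mi}a_{nj}\ge a_{mj}a_{ni}\qquad(m<n,\ i<j). \tag{15}$$

Condition (14) is a monotonicity hypothesis of the kind used in [3], and (15) is total positivity of order two. For iteration (1) on a bounded set, the quantity $\omega_n$ appears in [5]. The use of determinants below is modelled on Karlin and McGregor [11].

THEOREM 6. *Every Mann matrix satisfies $q_n\le\rho_n$. If $A$ is single-crossing, then for every $z\in C$,*

$$\|x_n-p(x_n)\|\le\|z-p(z)\|+2\sqrt{\omega_n}\,\|x_0-z\|.$$

*Under (15), $\sqrt{\omega_n}$ may be replaced by $\omega_n$. In particular, a single-crossing matrix is admissible if and only if $q_n\to0$.*

PROOF. Apply (7) to the right shift on $\ell_1$, with $x_0$ the first unit vector and $z=0$. This gives

$$2q_n\le\sum_k|\mu_n(k)-\mu_n(k-1)|\le2\rho_n(1,0)\le2\rho_n.$$

For the upper bounds, put

$$\Omega(i,j):=\sum_{k,l}\operatorname{sgn}(l-k)\mu_i(k)\mu_j(l),\qquad \Omega[u,v]:=\sum_{i,j}u_iv_j\Omega(i,j).$$

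These expressions are antisymmetric. For $m,n\ge0$ we have $\Omega(-1,n)=1$ and $\Omega(m,n)=\Omega[a_m,a_n]$. If $Y$ is the difference of two independent variables with law $\mu_n$, its symmetry gives

$$\sum_i a_{ni}\Omega(i,n)=\mathbb E\operatorname{sgn}(Y+1)=\mathbb P(Y\in\{0,1\})=\omega_n. \tag{16}$$

Let $A$ be single-crossing and let $0\le m<n$. If $a_m=a_n$, then $\mu_m=\mu_n$ and $c(m,n)=0$. Otherwise we can write

$$a_m=b+\theta u,\qquad a_n=b+\theta v,$$

where $b=\min(a_m,a_n)$, $\theta>0$, and $u,v$ are probability vectors with the support of $u$ preceding that of $v$.

Induction using this decomposition shows that $i\mapsto\sum_kf(k)\mu_i(k)$ is nondecreasing for every nondecreasing $f$. Hence $\Omega(i,l)\ge\Omega(j,l)$ for $i\le j$. In particular, $\Omega(i,j)\ge0$ for $i\le j$, and

$$\Omega(m,n)=\theta\big(\Omega[u,b]-\Omega[v,b]\big)+\theta^2\Omega[u,v]\ge\theta^2\Omega[u,v].$$

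We claim that $c(i,j)\le D\sqrt{\Omega(i,j)}$ for $i\le j$. This is clear when $i=-1$ or $i=j$. For the inductive step, keep $b$ on the diagonal and couple $u$ and $v$ independently. Concavity of the square root yields

$$c(m,n)\le\theta\sum_{i<j}u_iv_jc(i,j)\le D\theta\sqrt{\Omega[u,v]}\le D\sqrt{\Omega(m,n)}.$$

By (16) and concavity again, $\rho_n(D,r)\le D\sqrt{\omega_n}$.

Now assume (15), and put $\Delta_{ij}:=a_{mi}a_{nj}-a_{mj}a_{ni}$, which is nonnegative for $i<j$. For any function $\varphi$,

$$\sum_i(a_{ni}-a_{mi})\varphi(i)=\sum_{i<j}\Delta_{ij}\big(\varphi(j)-\varphi(i)\big).$$

Lemma 1(a) therefore gives $d(m,n)\le\sum_{i<j}\Delta_{ij}d(i,j)$. Subtracting the same identity with $\varphi(i)=rS_i$, we obtain

$$c(m,n)\le\sum_{i<j}\Delta_{ij}c(i,j).$$

By antisymmetry, $\Omega$ satisfies this relation with equality. Induction gives $c(i,j)\le D\,\Omega(i,j)$ for $i\le j$, whence $\rho_n(D,r)\le D\omega_n$. Theorem 3 and Corollary 4 complete the proof. ■

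## 3. Two corollaries for classical processes.

We first consider Ishikawa's two-step iteration [9]:

$$v_{n+1}=(1-t_n)v_n+t_np\big((1-s_n)v_n+s_np(v_n)\big),\qquad s_n,t_n\in[0,1].$$

Its parameters will be called admissible if $\|v_n-p(v_n)\|\to r_C(p)$ for all $X,C,p$ and $v_0$. The case $s_n\equiv0$ of the next result contains [2, Theorem 3].

COROLLARY 7. *(a) If $s_n\le t_n$ for all $n$, the parameters are admissible if and only if*

$$\sum_n t_n\big[1-t_n+s_n(1-s_n)\big]=\infty.$$

*(b) All admissible parameters satisfy $t_n(s_n-t_n)^+\to0$.*

*In particular, constant parameters $s,t\in(0,1)$ are admissible exactly when $s\le t$.*

PROOF. We have $v_n=x_{2n}$ for the Mann matrix with $a_0=\delta_{-1}$ and

$$a_{2n+1}=(1-s_n)a_{2n}+s_n\delta_{2n},\qquad a_{2n+2}=(1-t_n)a_{2n}+t_n\delta_{2n+1}.$$

As in Corollary 4, the parameters are admissible exactly when $\rho_{2n}\to0$.

(a) Here (14) holds, so the bounds of Theorem 6 make admissibility equivalent to $q_{2n}\to0$. The law $\mu_{2n}$ is that of a sum of independent variables indexed by $k<n$. They take the values $0,1,2$ with probabilities $1-t_k$, $t_k(1-s_k)$, $t_ks_k$, and have variances

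$$t_k(1-t_k)(1+s_k)^2+t_ks_k(1-s_k).$$

The sum of these variances diverges exactly when the stated series does. If it diverges, Lindeberg's central limit theorem gives $q_{2n}\to0$. If it converges, Chebyshev's inequality keeps $q_{2n}$ away from zero.

(b) Take $D=r=1$ and suppose that $s_n>t_n$. Put $\psi_i:=\min\{S_i-S_{2n},0\}$. Proposition 2(a) gives $c(i,j)\ge\psi_i-\psi_j$. By (4), $\psi_{2n}=\psi_{2n+1}=0$ and $\sum_i a_{2n,i}\psi_i\le-1$. Therefore

$$c(2n+1,2n+2)\ge\sum_i(a_{2n+1,i}-a_{2n+2,i})\psi_i=(t_n-s_n)\sum_i a_{2n,i}\psi_i\ge s_n-t_n.$$

It follows that $\rho_{2n+2}\ge t_n(s_n-t_n)^+$ for all $n$. ■

Cesàro means of order one give iteration (1) with $t_n=1/(n+2)$, so they fall under [2]. The Cesàro matrix of order $\alpha$ is

$$a_{ni}=\frac{b_{n-1-i}}{b_0+\dots+b_n}\quad(-1\le i<n),\qquad b_k:=\binom{k+\alpha-1}{k}.$$

COROLLARY 8. *The Cesàro matrix of every order $\alpha>0$ is admissible.*

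PROOF. Since $b_k/b_{k-1}=1+(\alpha-1)/k$, the sequence $b_k$ is nonincreasing for $\alpha\le1$ and log-concave for $\alpha\ge1$. Thus (14) or (15) holds, and it remains to prove that $q_n\to0$.

Let $Z_l$ be the Markov chain with transition rows $a_i$, started at $n$ and absorbed at $-1$. Then $\mu_n$ is the law of the absorption time minus one. Fix $L\ge2$. For $k<L$ we have $\mu_n(k)\le\mathbb P(Z_L=-1)$. For $k\ge L$, the Markov property gives

$$\mu_n(k)=\mathbb Eh(Z_L)-\mathbb Eh(Z_{L-1}),\qquad h(i):=\sum_{l\le k-L}\mu_i(l).$$

By the proof of Theorem 6, $h$ is nonincreasing. Since its values lie in $[0,1]$,

$$q_n\le\mathbb P(Z_L=-1)+\sup_u\big|\mathbb P(Z_L\le u)-\mathbb P(Z_{L-1}\le u)\big|.$$

Now $b_0+\dots+b_n$ is asymptotic to a constant times $n^\alpha$. Hence $Z_1/n$ converges in law to a variable $B\in(0,1)$ with $\mathbb P(B>u)=(1-u)^\alpha$. By induction, $Z_l/n$ converges in law to a product of $l$ independent copies of $B$. The distribution function $G_l$ of this product is continuous, so the distribution functions converge uniformly, and

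$$\limsup_n q_n\le\sup_u|G_L(u)-G_{L-1}(u)|.$$

Since $\log B$ has finite positive variance, the central limit theorem shows that the right side tends to zero as $L\to\infty$. ■

EXAMPLE 9. (a) In (9), take $\nu$ uniform on $\{1,3,6\}$. Then $M=10/3$ and $\Gamma=\{0,2,3,4,\dots\}$, so the process is not admissible. The support $\{2,4,7\}$ has the same $\Gamma$ and gives an admissible process.

For the first process, the sufficiency part of the proof of Theorem 5 still shows that $d(n,n+g)\to rg/M$ for $g\in\Gamma$ and all $D,r$. Using $d(n-1,n)\le d(n-1,n+2)+d(n,n+2)$ in (6) and (7), we obtain

$$\limsup_n\|x_n-p(x_n)\|\le\frac{5+3+6}{3M}\,r_C(p)=\frac75\,r_C(p).$$

Thus (2) holds whenever $r_C(p)=0$, and no mapping of a bounded convex set can reveal the failure.

(b) If the six starting values may be chosen freely, the same recursion fails in finite dimensions. Define 12-periodic functions $f,h$ on $\mathbb Z$ as follows. Let $f(k)=2$ for $k\equiv-1,-3,-6$, and $f(k)=0$ otherwise. Let $h(k)=0$ for $k\equiv0$, and $h(k)=\max\{2,\operatorname{dist}(k,12\mathbb Z)\}$ otherwise. In $X:=\mathbb R^{25}$ with the maximum norm, put, for $n\in\mathbb Z$,

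$$y_n:=\Big(n+\tfrac{10}3,\ (f(n-l))_{l=0}^{11},\ (h(n-l))_{l=0}^{11}\Big),\qquad x_n:=\frac{y_{n-1}+y_{n-3}+y_{n-6}}3.$$

The first coordinate of $x_n$ is $n$, and the $f$-coordinate with $l\equiv n$ shows that $\|x_n-x_{n-1}\|\ge2$. Hence

$$\|y_m-y_n\|\le\max\{2,|m-n|\}\le\|x_m-x_n\|\qquad(m\ne n).$$

By Lemma 1(b) and truncation, $x_n\mapsto y_n$ extends to a nonexpansive $p:X\to X$ that adds $10/3$ to the first coordinate and sends the others into $[0,6]$. Evaluation at $(0,3,\dots,3)$ shows that $r_X(p)=10/3$. However, the $h$-coordinate with $l\equiv n$ gives $\|x_n-p(x_n)\|\ge11/3$ for every $n$. ■

## REFERENCES

1. J.-B. Baillon and R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, Lecture Notes in Pure and Appl. Math. **178**, Dekker, 1996, 51–81.
2. J. Borwein, S. Reich and I. Shafrir, *Krasnoselski-Mann iterations in normed spaces*, Canad. Math. Bull. **35**(1992), 21–28.
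3. M. Bravo, T. Champion and R. Cominetti, *Universal bounds for fixed point iterations via optimal transport metrics*, Appl. Set-Valued Anal. Optim. **4**(2022), 293–310.
4. M. Bravo and R. Cominetti, *Sharp convergence rates for averaged nonexpansive maps*, Israel J. Math. **227**(2018), 163–188.
5. R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199**(2014), 757–772.
6. J. P. Contreras and R. Cominetti, *Optimal error bounds for non-expansive fixed-point iterations in normed spaces*, Math. Program. **199**(2023), 343–374.
7. P. Erdős, W. Feller and H. Pollard, *A property of power series with positive coefficients*, Bull. Amer. Math. Soc. **55**(1949), 201–204.
8. K. Goebel and W. A. Kirk, *Iteration processes for nonexpansive mappings*, Contemp. Math. **21**(1983), 115–123.
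9. S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc. **44**(1974), 147–150.
10. S. Ishikawa, *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proc. Amer. Math. Soc. **59**(1976), 65–71.
11. S. Karlin and J. McGregor, *Coincidence probabilities*, Pacific J. Math. **9**(1959), 1141–1164.
12. U. Kohlenbach, *A quantitative version of a theorem due to Borwein-Reich-Shafrir*, Numer. Funct. Anal. Optim. **22**(2001), 641–656.
13. U. Kohlenbach and L. Leuştean, *Mann iterates of directionally nonexpansive mappings in hyperbolic spaces*, Abstr. Appl. Anal. (2003), no. 8, 449–477.
14. J. Lee and E. K. Ryu, *Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes*, Proc. ICLR, 2025.
15. T. Lindvall, *Lectures on the Coupling Method*, Wiley, 1992.
16. W. R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc. **4**(1953), 506–510.
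17. E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc. **40**(1934), 837–842.
18. J. Park and E. K. Ryu, *Accelerated infeasibility detection of constrained optimization and fixed-point iterations*, Proc. ICML, 2023.
19. C. Villani, *Topics in Optimal Transportation*, Amer. Math. Soc., 2003.
20. Y. Wang and G. Atia, *Vector Bellman theory for multichain robust average-reward Markov decision processes*, arXiv:2609.28792, 2026.
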